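# A Short Proof of the Suboptimality Formula for MPC without Terminal Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multistep model predictive control without terminal constraints or costs for nonlinear discrete time systems whose finite horizon optimal values are attained and satisfy $V_i\le\gamma_iV_1$. Grüne, Pannek, Seehafer and Worthmann obtained a closed formula for a suboptimality index by solving a linear program. If this index is positive, it bounds the closed-loop cost and, under the usual comparison bounds, guarantees convergence. We prove their theorem in full by applying one elementary inequality twice. No linear program is needed.

## I. Introduction

Model predictive control (MPC) replaces an optimal control problem on an infinite horizon by a succession of problems with a finite prediction horizon $N$. The first $m$ values of each optimal control sequence are applied, and the optimization is then restarted from the state reached.

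Without terminal constraints or costs, stability and performance depend on whether $N$ is large enough. Explicit horizon bounds were derived from controllability properties in [1], [2], [3]. Grüne [4] expressed the worst case decrease of the optimal value function as a linear program. Grüne, Pannek, Seehafer and Worthmann [5] solved a relaxation of this program in closed form. They eliminate variables, show that all remaining constraints are active at the optimum, solve the resulting linear system, and simplify the answer by summation identities. The version for the condition $V_i\le\gamma_iV_1$ is Theorem 2 of [6], whose proof rests on [5] and [7]. The later generalization [8] also works with linear programs.

Here we give a direct proof of [6, Theorem 2]. We show that *every* admissible control sequence of length $k\le N$, optimal or not, costs at least an explicit fraction of the optimal value $V_N$ at its initial state. Applying this to the implemented part of an optimal sequence and then to the discarded part gives the formula.

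Two earlier ideas are close to this argument. First, the geometric decay of the cost-to-go along an optimal trajectory goes back to [2], [3]. It is the special case of our lemma in which the control is optimal. Second, Reble and Allgöwer [9] obtain the continuous time counterpart of the formula as a product of two estimates. One compares the discarded cost with the implemented cost, and the other compares the next optimal value with the discarded cost.¹ We use the same splitting. Our contribution is that both estimates are instances of a single inequality, which follows from a one-step recursion.

Section II fixes the setting, and Section III contains the theorem and its complete proof. The remaining sections are supplements. Section IV treats time varying control horizons. Section V uses the same recursion to show that, under an additional condition on $(\gamma_i)$, the constant in the relaxed Lyapunov inequality cannot be improved.

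¹ The account of [9] is given from memory. No result of [1]–[10] is used in our proofs.

## II. Problem Formulation

Let $(X,d_X)$ and $U$ be metric spaces, and consider the system

$$x(n+1)=f(x(n),u(n))$$

with constraint sets $\mathbb X\subseteq X$ and $\mathbb U\subseteq U$. We write $x_u(\cdot)$ for the trajectory starting at $x\in\mathbb X$ under the control $u$. For $k\in\mathbb N_0\cup\{\infty\}$, the set $\mathcal U^k(x)$ consists of the *admissible* sequences of length $k$. These are the sequences with $u(n)\in\mathbb U$ and $x_u(n+1)\in\mathbb X$ for $0\le n<k$.

The target is an equilibrium $x^\star=f(x^\star,u^\star)$. The stage cost $\ell:X\times U\to[0,\infty)$ vanishes at $(x^\star,u^\star)$ and is positive for $x\ne x^\star$. Set²

$$J_k(x,u):=\sum_{n=0}^{k-1}\ell(x_u(n),u(n)),\qquad V_k(x):=\inf_{u\in\mathcal U^k(x)}J_k(x,u).$$

As in [6], we assume throughout that this infimum is attained for every $x\in\mathbb X$ and every finite $k$. Since $\ell\ge0$, the value $V_k$ is nondecreasing in $k$, and $V_k\le V_\infty$. Since an admissible sequence may be continued by any sequence that is admissible at its endpoint,

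$$V_N(x)\le J_n(x,u)+V_{N-n}(x_u(n))\qquad\text{for } 0\le n<N,\ u\in\mathcal U^n(x). \tag{1}$$

**Definition 1 (MPC closed loop).** Let $N\ge2$ and $1\le m\le N-1$. For each $x\in\mathbb X$ choose any minimizer $u_x\in\mathcal U^N(x)$ of $J_N(x,\cdot)$. The feedback $\mu=\mu_{N,m}$ is given by $\mu(x,n):=u_x(n)$ for $0\le n<m$. Starting from $x_\mu(0)=x$, it generates the closed loop

$$u_\mu(km+n):=\mu(x_\mu(km),n),\qquad x_\mu(t+1):=f(x_\mu(t),u_\mu(t)),$$

where $k,t\in\mathbb N_0$ and $0\le n<m$. Its cost is $J^\mu_\infty(x):=J_\infty(x,u_\mu)$.

The sequence $u_\mu$ is admissible because each of its blocks is.

*Notation:* $\mathcal K_\infty$ is the set of continuous, strictly increasing and unbounded functions $\eta:[0,\infty)\to[0,\infty)$ with $\eta(0)=0$. Empty sums equal $0$ and empty products equal $1$.

² In [6] the upper summation limit is printed as $N$. The length of the control sequences and the identity $V_1=\min\ell$ used there show that $N-1$ is meant, as in [5].

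## III. Stability Condition

Our goal is the relaxed Lyapunov inequality

$$V_N(x_\mu(m))\le V_N(x)-\alpha\sum_{n=0}^{m-1}\ell(x_\mu(n),\mu(x,n)). \tag{2}$$

Performance and stability then follow by the standard summation argument of relaxed dynamic programming [10], [3], which we include.

**Theorem 2** ([6, Theorem 2]). *Let $N\ge2$ and $1\le m\le N-1$. Suppose that $\gamma_1,\dots,\gamma_N\ge1$ satisfy*

$$V_i(x)\le\gamma_iV_1(x)\qquad\text{for all }x\in\mathbb X,\ 1\le i\le N, \tag{3}$$

*and define*

$$\alpha=\alpha_{N,m}:=1-\frac{\prod\limits_{i=m+1}^N(\gamma_i-1)\ \prod\limits_{i=N-m+1}^N(\gamma_i-1)}{\Big[\prod\limits_{i=m+1}^N\gamma_i-\prod\limits_{i=m+1}^N(\gamma_i-1)\Big]\Big[\prod\limits_{i=N-m+1}^N\gamma_i-\prod\limits_{i=N-m+1}^N(\gamma_i-1)\Big]}. \tag{4}$$

*Then (2) holds for $\mu=\mu_{N,m}$ and every $x\in\mathbb X$. If $\alpha>0$, then*

$$J_\infty^{\mu}(x)\le\frac1\alpha V_\infty(x)\qquad\text{for all }x\in\mathbb X. \tag{5}$$

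*If $\alpha>0$ and there are $\underline\eta,\bar\eta\in\mathcal K_\infty$ with*

$$\underline\eta(d_X(x,x^\star))\le V_1(x),\qquad V_N(x)\le\bar\eta(d_X(x,x^\star))\qquad\text{for all }x\in\mathbb X, \tag{6}$$

*then every closed-loop trajectory converges to $x^\star$, and $x^\star$ is Lyapunov stable.*

In [6] the $\gamma_i$ form a monotone sequence starting from $\gamma_0=1$. We only need $\gamma_i\ge1$, which (3) forces anyway unless $\mathbb X=\{x^\star\}$.

Introduce the numbers

$$p_k:=\prod_{i=N-k+1}^N\Big(1-\frac1{\gamma_i}\Big),\qquad 0\le k\le N,$$

so that $p_0=1$ and $0\le p_k<1$ for $k\ge1$. Dividing the numerator and the denominator in (4) by the two products of the $\gamma_i$ gives

$$1-\alpha=\frac{p_{N-m}}{1-p_{N-m}}\cdot\frac{p_m}{1-p_m}. \tag{7}$$

Each of the two factors comes from one application of the following lemma.

**Lemma 3.** *Assume (3). For all $x\in\mathbb X$, $1\le k\le N$ and $u\in\mathcal U^k(x)$, we have $J_k(x,u)\ge(1-p_k)V_N(x)$. Equivalently,*

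$$V_N(x)-J_k(x,u)\le\frac{p_k}{1-p_k}\,J_k(x,u). \tag{8}$$

*Proof.* Put $r_n:=V_N(x)-J_n(x,u)$. For $0\le n<k$, Inequalities (1) and (3) and the definition of $V_1$ give

$$r_n\le V_{N-n}(x_u(n))\le\gamma_{N-n}\,\ell(x_u(n),u(n))=\gamma_{N-n}(r_n-r_{n+1}).$$

Thus $r_{n+1}\le(1-1/\gamma_{N-n})\,r_n$. These factors are nonnegative, so $r_k\le p_kr_0=p_kV_N(x)$, whatever the signs of the $r_n$. ∎

*Proof of Theorem 2.* Fix $x\in\mathbb X$ and let $y:=x_\mu(m)$. Split the cost of the minimizer $u_x$ into a head and a tail:

$$V_N(x)=H+T,\qquad H:=J_m(x,u_x),\qquad T:=J_{N-m}(y,u_x(m+\cdot)).$$

Apply (8) to the head, which is admissible at $x$, and to the tail, which is admissible at $y$:

$$T=V_N(x)-H\le\frac{p_m}{1-p_m}\,H,\qquad\quad V_N(y)-T\le\frac{p_{N-m}}{1-p_{N-m}}\,T. \tag{9}$$

By (7), these inequalities combine to $V_N(y)\le T+(1-\alpha)H=V_N(x)-\alpha H$. This is (2).

Now let $\alpha>0$. Summing (2) over the states $x_\mu(km)$, $k\in\mathbb N_0$, and using $V_N\ge0$ yields

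$$\alpha J^\mu_\infty(x)\le V_N(x)\le V_\infty(x),$$

which proves (5). If (6) holds, then $\underline\eta(d_X(x_\mu(n),x^\star))\le\ell(x_\mu(n),u_\mu(n))$ for all $n$. Hence

$$\sum_{n=0}^\infty\underline\eta\big(d_X(x_\mu(n),x^\star)\big)\le J_\infty^\mu(x)\le\frac1\alpha\,\bar\eta\big(d_X(x,x^\star)\big).$$

The summands tend to zero, which gives convergence. Each summand is bounded by the right-hand side, which gives Lyapunov stability. ∎

**Remark 4.** The proof explains the symmetry $\alpha_{N,m}=\alpha_{N,N-m}$: the same estimate is used once with length $m$ and once with length $N-m$. Moreover, (7) can be written as

$$\alpha_{N,m}=\frac{1-p_m-p_{N-m}}{(1-p_m)(1-p_{N-m})}, \tag{10}$$

so the stability condition is simply $p_m+p_{N-m}<1$.

If $\gamma_i\le M$ for all $i\in\mathbb N$ and some $M>1$, then $p_k\le q^k$ with $q:=1-1/M$. By (7), $\alpha_{N,m}\to1$ as $N\to\infty$ for fixed $m$. Furthermore, $\alpha_{N,m}>0$ whenever $q^m+q^{N-m}<1$. For $m=1$ this reads $N>1+\ln M/\ln(1/q)$. For even $N$ and $m=N/2$ it reads $N>2\ln2/\ln(1/q)$. These are the thresholds of order $M\ln M$ and $2\ln(2)M$ found in [5], [6].

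## IV. Time Varying Control Horizon

Let the control horizon now take values $m_0,m_1,\dots$ in a set $\mathcal M\subseteq\{1,\dots,N-1\}$. A new minimizer is computed at each time $\sigma(k):=m_0+\dots+m_{k-1}$, and its first $m_k$ values are applied. Stability in this situation is shown in [5, Theorem 4.2]. Lemma 3 also provides an explicit rate.

**Corollary 5.** *Assume (3) and $\underline\alpha:=\min_{m\in\mathcal M}\alpha_{N,m}>0$. Then $J^\mu_\infty\le V_\infty/\underline\alpha$ on $\mathbb X$ for every sequence $(m_k)$ in $\mathcal M$. If (6) holds as well, then*

$$d_X(x_\mu(n),x^\star)\le\underline\eta^{-1}\Big(\rho^{\lfloor n/m^\star\rfloor}\,\bar\eta(d_X(x,x^\star))\Big),$$

*where $m^\star:=\max\mathcal M$ and $\rho:=\max_{m\in\mathcal M}p_m/(1-p_{N-m})<1$.*

*Proof.* The performance estimate follows by summing (2) over the update times, and $\rho<1$ follows from (10). The inequalities in (9) are equivalent to $T\le p_mV_N(x)$ and $(1-p_{N-m})V_N(y)\le T$. Hence $V_N(x_\mu(\sigma(k)))\le\rho^kV_N(x)$.

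If $\sigma(k)\le n<\sigma(k+1)$, then $k\ge\lfloor n/m^\star\rfloor$, and the stage cost at time $n$ is one of the summands of $V_N(x_\mu(\sigma(k)))$. That stage cost is therefore at most $\rho^{\lfloor n/m^\star\rfloor}V_N(x)$, and (6) gives the claim. ∎

## V. Example

Under a submultiplicativity condition, (4) is the exact value of the unrelaxed linear program [5, Theorem 5.4]. This is not part of Theorem 2, but our recursion also shows that (2) is sharp in that case. The idea of realizing a worst case by an explicit control system is from [4, Theorem 5.3].

Let $1\le\gamma_1\le\dots\le\gamma_N$ with $\gamma_2>1$. Put $c_0:=\gamma_1$ and $c_j:=\gamma_{j+1}-\gamma_j$ for $1\le j<N$, and assume

$$c_j+\dots+c_{j+i-1}\le\gamma_i\,c_j\qquad\text{for } i\ge1,\ j\ge0,\ i+j\le N. \tag{11}$$

This is automatic for $j=0$. For $j\ge1$ it follows by summation from the condition $c_{j+n}\le c_jc_n$ of [5]. It follows likewise from the variant stated in [6], which bounds the left-hand side by $\gamma_{i-1}c_j$. In particular, (11) holds for constant sequences and for $\gamma_i=C\sum_{n<i}\theta^n$ with $C\ge1$ and $0<\theta<1$.

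**Proposition 6.** *Under these assumptions, for each $1\le m<N$ there are a finite system satisfying (3), a state $x\neq x^\star$ and a minimizer $u_x$ for which (2) holds with equality.*

*Proof.* Let $1\le k\le N-m$, and put $r_n:=c_n+\dots+c_{m+k-1}$. By (11), $r_n\le\gamma_{m+k-n}(r_n-r_{n+1})$ for $n<k$. Since $r_0=\gamma_{m+k}$ and $r_k=\gamma_{m+k}-\gamma_k$, the recursion from Lemma 3 yields

$$\gamma_{m+k}\Big(1-\prod_{i=m+1}^{m+k}\Big(1-\frac1{\gamma_i}\Big)\Big)\le\gamma_k. \tag{12}$$

Define the positive numbers $\nu:=p_m/(1-p_{N-m})$ and

$$\lambda_n:=\frac{p_n}{\gamma_{N-n}}\quad(0\le n<m),\qquad\lambda_{m+j}:=\frac{\nu p_j}{\gamma_{N-j}}\quad(0\le j<N-m),\qquad\lambda_N:=\nu.$$

Since $p_j/\gamma_{N-j}=p_j-p_{j+1}$, the sums $T_n:=\lambda_n+\dots+\lambda_{N-1}$ telescope to

$$T_n=p_n\quad(0\le n\le m),\qquad T_{m+j}=\nu(p_j-p_{N-m})\quad(0\le j<N-m).$$

We claim that

$$T_n\le\gamma_{N-n}\lambda_n\qquad\text{for }0\le n<N. \tag{13}$$

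For $n<m$ this is an equality. For $n=m+j$ we have $T_n=\lambda_n\gamma_{N-j}(1-p_{N-m}/p_j)$, so (13) is (12) with $k=N-n$.

The system has the discrete metric, controls $\{0,1\}$, and states $x^\star$ and $(n,j)$ with $0\le n\le N$ and $0\le j\le N$. We identify $(n,j)$ with $x^\star$ if $j=N$ or $c_j=0$. This is consistent, since by (11) all increments after a vanishing one also vanish. The transitions are as follows.

- The state $x^\star$ is fixed at zero cost.
- Control $0$ moves $(n,j)\neq x^\star$ to $(n,j+1)$ at cost $\lambda_nc_j$.
- Control $1$ moves $(n,0)$ to $(n+1,0)$ at cost $\lambda_n$ if $n<N$. At all other states it acts like control $0$.

At $(n,0)$ we have $V_1\ge\lambda_n$ and $V_i\le\gamma_i\lambda_n$, so (3) holds. At $(n,j)$ with $j\ge1$, (3) follows from (11) and the monotonicity of $(\gamma_i)$.

Start at $x=(0,0)$. The control $u\equiv1$ costs $T_0=1$. A control whose first $0$ occurs at time $n<N$ costs $1-T_n+\gamma_{N-n}\lambda_n$, which is at least $1$ by (13). So $u_x\equiv1$ is a minimizer, with $V_N(x)=1$, $H=1-p_m$ and $y=(m,0)$.

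Every trajectory from $y$ takes some number $j\le N-m$ of steps among the states $(n,0)$ and then leaves them. Its cost over the horizon $N$ is $\nu(1-p_j)+\gamma_{N-j}\lambda_{m+j}$. This equals $\nu$ for $j<N-m$ and is at least $\nu$ for $j=N-m$. Thus $V_N(y)=\nu$, and (10) gives

$$V_N(x)-V_N(y)=1-\nu=\alpha_{N,m}H. \qquad ∎$$

## VI. Conclusions

Under the bounds $V_i\le\gamma_iV_1$, any $k$ admissible steps cost at least the fraction $1-p_k$ of the optimal value $V_N$. Using this once for the implemented part and once for the discarded part of an optimal control proves the stability and performance theorem of [6] with its exact constant. The same recursion gives a decay rate for time varying control horizons and, under the assumptions of Section V, the sharpness of the relaxed Lyapunov inequality.
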